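\documentclass[10pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NM}{\mathsf{M}}
\newcommand{\NE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\lv}{\mathsf{lv}}
\newcommand{\Main}{\mathsf{Main}}
\newcommand{\Tail}{\mathsf{Tail}}
\newcommand{\Rat}{\mathsf{Ratio}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wrg}{\mathcal{A}}
\newcommand{\sm}{\mathrm{small}}
\newcommand{\la}{\mathrm{large}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\title{An Approximation Scheme for Multidimensional\\ Mean-Payoff Games under Modular Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursive game graphs model programs with procedure calls that interact with an environment. A modular strategy controls each procedure using only the history of its current invocation. Chatterjee and Velner proved that the existence of a winning modular strategy is undecidable for multidimensional mean-payoff objectives, even when the numbers of dimensions, modules and exits are fixed. We show that these games can nevertheless be solved to any precision. Our results, for the standard model with single-entry modules, are as follows.
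(1)~The value of every such game can be computed to any additive precision, and so can a finite-memory modular strategy that attains it up to that precision.
(2)~If the numbers of dimensions, modules and exits are fixed, then the value can be approximated within $\varepsilon W$ in time polynomial in the input size and $1/\varepsilon$, where $W$ is the largest absolute weight.
(3)~The exact problem is undecidable already in two dimensions, and for fixed parameters approximation with the precision given in binary is in EXPTIME and can be EXPTIME-hard.
(4)~Even in one dimension and with weights in $\{-1,0,1\}$, both the exact and the approximate problem are W[1]-hard in the number of modules and exits. This answers the question of Chatterjee and Velner on the fixed parameter tractability of modular games.
The algorithm rests on a hyperplane rule that lets a player run a strategy at a slower time scale by forgetting cycles of the play.
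\end{abstract}

\section{Introduction}
This work gives an algorithm for the synthesis of modular controllers for recursive programs with several long-run average objectives. We describe the model, recall what is known and what was left open, and then state our results.

\head{Mean-payoff games with recursion.}
In a mean-payoff game two players move a token along the weighted edges of a graph, and player~1 wants the long-run average weight to be large. When a system consumes several resources the weights are vectors, and she must do well in all dimensions together. When the system has procedures the graph is a \emph{recursive game graph}: a collection of modules that call each other and return through exits.

\head{Global and modular strategies.}
A global strategy sees the whole play. A \emph{modular} strategy, introduced by Alur, La Torre and Madhusudan~\cite{ALM}, consists of one controller per module, and each controller is restarted whenever its module is called. It therefore describes an implementation of each procedure that does not depend on the caller. The \emph{value} of a game is the supremum of the numbers that a modular strategy can guarantee as the mean payoff in every dimension.

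\head{Previous results and open questions.}
\begin{enumerate}
\item \emph{(Finite-state games).} Multidimensional mean-payoff games are coNP-complete~\cite{CDHR,VCD}. Chatterjee and Velner~\cite{CV} solved them in pseudo-polynomial time for fixed dimension by searching for a separating hyperplane. Half-space methods were later extended to energy and energy parity games~\cite{JLS,CJLS}. Velner~\cite{Vel} studied finite-memory synthesis for richer combinations of mean payoffs on finite graphs.
\item \emph{(Recursive games, one dimension).} Mean-payoff games are undecidable under global strategies and NP-complete under modular strategies~\cite{CVp}. The modular problem is solvable in pseudo-polynomial time if the numbers of modules and exits are fixed~\cite{CV}. Later work on modular games~\cite{DLV} treats qualitative specifications.
\item \emph{(Recursive games, several dimensions).} The modular problem is undecidable for six dimensions and three modules with at most one exit each~\cite{CV}. For this reason the hyperplane technique was not carried over to modular games.
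\end{enumerate}
To our knowledge no algorithm of any complexity was known for approximating the value in the last case. Three questions arise.
(A)~Can one synthesize a modular controller that is optimal up to a given tolerance, and how efficiently can the value be estimated?
(B)~In which dimension does undecidability begin?
(C)~Is the one-dimensional problem fixed parameter tractable in the number of modules and exits?
Question~(C) is raised in~\cite{CV}, where a positive answer is shown to imply the fixed parameter tractability of parity games. That is no longer an obstacle~\cite{CJKLS}, and recent preprints even solve one-dimensional finite-state mean-payoff games in polynomial time (see~\cite{Com} and its references). We do not use these algorithms.

\head{Our contributions.}
Let $n$ be the size of the graph, $k$ the dimension, $\NM$ the number of (single-entry) modules, $\NE$ the total number of exits, and $W$ the largest absolute weight.
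\begin{enumerate}
\item \emph{(Approximation scheme).} We compute the value within $\varepsilon W$ in time $(n\log(2W)/\varepsilon)^{f(k,\NM,\NE)}$, for a computable function $f$ (Section~3: Theorem~\ref{thm:main}). Recursion is unrestricted, and the value ranges over modular strategies with arbitrary memory. Thus the problem has a fully polynomial additive approximation scheme for every fixed choice of the parameters, including those for which it is undecidable. A finite-memory modular strategy that is optimal up to $\varepsilon W$ exists and can be computed; we claim no polynomial bound for this step. This answers~(A).
\item \emph{(Undecidability in two dimensions).} The exact problem is undecidable for $k=2$ and a fixed number of modules with at most one exit each (Section~4: Theorem~\ref{thm:undec}). This answers~(B).
\item \emph{(Limits on the running time).} The dependence on $1/\varepsilon$ cannot be made polylogarithmic, because approximation with binary precision is EXPTIME-hard for $k=\NM=2$ and $\NE=1$ (Section~4: Theorem~\ref{thm:exp}). The exponent must grow with the parameters unless FPT${}={}$W[1], even for $k=1$ (Section~4: Theorem~\ref{thm:w1}). Under the same assumption the answer to~(C) is negative.
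\end{enumerate}

\head{The technique and its sources.}
As in~\cite{CV}, we summarize a strategy by a \emph{signature}, which records the weight guaranteed at each exit. By undecidability, the signatures of winning strategies have no computable bound. We show that a small loss in mean payoff allows every large gap between the magnitudes in a signature to be shrunk. The reason is that a player can stretch a strategy over a longer time scale by deleting cycles from its memory, where a hyperplane decides which cycles to delete. The estimate on the Euclidean norm in the analysis of this rule is that of Blackwell~\cite{Bla}, as used in~\cite[Lemma~2]{CV}. Rounding to geometric grids is standard in multi-objective approximation~\cite{PY}. Other borrowed arguments are credited where they occur.

\section{Finite-State Games with Ratio Objectives}
This section contains the two finite-state tools that we need: rules for forgetting cycles, and an approximation algorithm for games that compare accumulated costs.

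\head{Game graphs and costs.}
A \emph{game graph} is a finite directed graph, possibly with parallel edges and sinks, in which every non-sink vertex belongs to player~1 or to player~2. The owner of the current vertex chooses the next edge. In this section $n$ bounds the number of vertices. A \emph{cost function} $u$ assigns a non-negative vector in $\R^d$ to each edge. A finite path $\pi$ has length $|\pi|$ and total cost $u(\pi)$.

\smallskip\noindent\emph{Notations.}
We write $\|\cdot\|$ for the $\ell_1$-norm, $\|\cdot\|_2$ for the Euclidean norm, and $\one$ for the all-ones vector. Vectors are compared coordinatewise, and $a\approx_\eta b$ means $e^{-\eta}b\le a\le e^{\eta}b$. The dimension $d$ is treated as a constant in polynomial bounds.

\head{Plans.}
A \emph{plan} of a player from a vertex $v$ is a finite strategy tree. Formally, it is a non-empty finite prefix-closed set of paths from $v$. A non-maximal path has exactly one one-edge extension in the set if its last vertex belongs to the player, and all its one-edge extensions otherwise. The maximal paths are the \emph{outcomes}.

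\head{Forgetting rules.}
A \emph{forgetting rule} assigns to each finite path $\pi$ a path $r(\pi)$, called the \emph{memory}. The memory of an empty path is that path, and $r(\pi e)$ is a prefix of $r(\pi)e$ with the same last vertex as $\pi e$. So the rule can only delete a cycle that has just been closed. In particular $r(\pi)$ uses no edge more often than $\pi$ does, and an edge into a sink is never deleted.

A player follows a plan \emph{through} $r$ by making, after $\pi$, the move prescribed after $r(\pi)$, and stopping when $r(\pi)$ is an outcome. The memory always stays in the plan. If the length of the memory is unbounded along every infinite path, then the player always stops, and by K\"onig's lemma we obtain a new plan.

Given a set of \emph{protected} edges, we apply a rule \emph{blockwise} by keeping every protected edge and restarting the rule after it. This again defines a forgetting rule.

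\subsection{Hyperplane technique for forgetting cycles}
The first lemma keeps the cost of the memory close to a prescribed fraction of the true cost. Its error term does not depend on that fraction.

\begin{lem}\label{lem:const}
Let the costs lie in $[0,B]^d$ with $B\ge1$, and let $\eta\in(0,1]$. There is a number $K=\poly(n,B,1/\eta)$, with $K\ge B$, such that for every $\theta\in(0,1]$ some forgetting rule satisfies
\[
\|u(r(\pi))-\theta u(\pi)\|\le \eta\,|r(\pi)|+K\qquad\text{for all }\pi ,
\]
and its memory length tends to infinity along every infinite path.
\end{lem}
\begin{proof}
It suffices to prove the bound for the Euclidean norm, since we can then replace $\eta$ by $\eta/d$ and multiply $K$ by $d$. Append a coordinate equal to $1$ to every cost. Every edge now has Euclidean norm at most $\beta=(d+1)B$. Put $L=\lceil 8n\beta/\eta\rceil$.

The rule works in rounds. Let $\Delta$ be the error $u(r(\pi))-\theta u(\pi)$ at the start of a round. Let $\pi'$ and $r'$ be the parts of the path and of the memory added during the round. Each new edge is appended to $r'$. If $r'$ then has a suffix $C$ that is a closed path with $\Delta\cdot u(C)>0$, we delete one such suffix. The round ends as soon as $|r'|+\theta|\pi'|\ge L$, so this quantity never exceeds $2L$.

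No closed subpath of $r'$ has a positive product with $\Delta$. Every path splits into closed subpaths and fewer than $n$ further edges, so $\Delta\cdot u(r')\le n\beta\|\Delta\|_2$. All deleted cycles have a positive product, so $\Delta\cdot u(\pi')\ge\Delta\cdot u(r')$. Hence
\[
\Delta\cdot\bigl(u(r')-\theta u(\pi')\bigr)\le(1-\theta)\,\Delta\cdot u(r')\le n\beta\|\Delta\|_2 .
\]
Also $\|u(r')-\theta u(\pi')\|_2\le2L\beta$. The error $\Delta'$ at any time in the round therefore satisfies
\[
\|\Delta'\|_2^2\le(\|\Delta\|_2+n\beta)^2+4L^2\beta^2 .
\]
By induction, in round $q$ we have $\|\Delta'\|_2\le qn\beta+2L\beta\sqrt q\le 2qn\beta+L^2\beta$.

Let $r=r(\pi)$ be the whole memory. The completed rounds and the appended coordinate give
$(q-1)L\le|r|+\theta|\pi|\le2|r|+\|\Delta'\|_2$. Substituting for $q$, we get
\[
\|\Delta'\|_2\le\tfrac{\eta}{4}\bigl(2|r|+\|\Delta'\|_2\bigr)+2L^2\beta ,
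\]
and so $\|\Delta'\|_2\le\eta|r|+K$ with $K=3L^2\beta$. The appended coordinate now gives $\theta|\pi|\le2|r|+K$, which proves the last assertion.
\end{proof}

The additive error $K$ is harmful on short paths. The next lemma removes it by letting the fraction descend from $1$ to $\theta$. The descent ends before the memory reaches a length that does not depend on $\theta$.

\begin{lem}\label{lem:var}
Let the costs lie in $[1,B]^d$, and let $\eta\in(0,1]$. There is an integer $H$, computable from $n,d,B,\eta$ and with $\log H\le\poly(n,\log(2B),1/\eta)$, such that the following holds. For every $\theta\in[0,1]$ there are a forgetting rule $r$ and positive \emph{rates} $\vartheta(\pi)\in[\theta,1]$ such that for all $\pi$:
\begin{enumerate}
\item $u(r(\pi))\approx_\eta\vartheta(\pi)\,u(\pi)$; and
\item $\vartheta(\pi)=\theta$ or $|r(\pi)|<H$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\zeta=\eta/10$, and let $K$ be given by Lemma~\ref{lem:const} for precision $\zeta$. Put $T=\lceil K/\zeta\rceil$ and $R=\lceil B/\zeta\rceil$. The \emph{type} of a non-empty path $r$ consists of its last vertex and the integers $\lfloor\log_{1+\zeta}(u_i(r)/|r|)\rfloor$ for $i\le d$. There are at most $Q=n\lceil1+\log_{1+\zeta}B\rceil^d$ types. The \emph{checkpoints} of the memory are its prefixes of lengths $T,TR,TR^2,\dots$.

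The first $T$ edges are kept, with rate $1$. After that the rule works in phases. A phase that starts with memory $r_0$ and rate $\vartheta$ applies Lemma~\ref{lem:const}, with fraction $\vartheta$, to the new edges. It ends when the whole memory $r$ first has length $R|r_0|$. Then we make one adjustment.
\begin{itemize}
\item[(a)] Suppose $\vartheta>\theta R^Q$. If an earlier checkpoint $\tilde r$ has the same type as $r$, we multiply $\vartheta$ by $|\tilde r|/|r|$ and replace $r$ by $\tilde r$. Otherwise nothing changes.
\item[(b)] Suppose $\vartheta\le\theta R^Q$. We replace $\vartheta$ by $\max\{\theta,(1-\zeta)\vartheta\}$.
\end{itemize}

\emph{Second assertion.} Until (b) is first used, the checkpoints at the start of a phase have distinct types. During this time $|r|\le TR^Q$, and (a) multiplies the rate by at least $R^{-Q}$, so the rate does not fall below $\theta$. Once (b) is used it is used in all later phases, and after $J=\lceil Q\ln R/\zeta\rceil$ uses the rate is $\theta$. So we can take $H=TR^{Q+J}+1$.

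\emph{First assertion.} Call $\max_i|\vartheta u_i(\pi)/u_i(r)-1|$ the \emph{relative error}. We show by induction that it is at most $4\zeta$ at the start of each phase. It is $0$ at the start of the first one. During a phase write $r=r_0r'$. Since $K\le\zeta|r_0|$ and all costs are at least $1$,
\[
|u_i(r)-\vartheta u_i(\pi)|\le4\zeta u_i(r_0)+\zeta|r'|+K\le5\zeta u_i(r_0)+\zeta u_i(r') .
\]
So the relative error is always at most $5\zeta=\eta/2$, which gives the assertion. At the end of the phase $u_i(r_0)\le B|r|/R\le\zeta u_i(r)$, and the relative error is at most $2\zeta$. Either adjustment multiplies $\vartheta u_i(\pi)/u_i(r)$ by a factor in $[1-\zeta,1+\zeta]$. Afterwards the relative error is at most $4\zeta$.
\end{proof}

We will use both cases of the lemma. For $\theta>0$ the memory length tends to infinity, by the first assertion. For $\theta=0$ it always stays below $H$, by the second.

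\subsection{Approximation algorithm for ratio games}

\head{Ratio games.}
A \emph{ratio game} is a game graph with costs $u=(P,N)$, where $P(e),N(e)\in[1,\infty)^k$; thus $d=2k$. Each sink is labeled \emph{win}, \emph{lose} or \emph{test}. For $\kappa\ge0$, player~1 \emph{$\kappa$-wins} from a vertex if she can ensure that the play is infinite, or ends in a win sink, or is a path $\pi$ to a test sink with $P(\pi)\ge e^\kappa N(\pi)$. If she does not $\kappa$-win, then by determinacy of open games and K\"onig's lemma player~2 has a plan all of whose outcomes end in a lose sink or fail the test.

The costs will be exponentially large, and so will the lengths of the relevant plays. The next lemma replaces a long stretch of play by a polynomially short one. For a cost function $a$, an \emph{$a$-epoch} is a path that ends in a sink or has $\|a(\pi)\|\ge1$, and has no proper prefix with this property.

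\begin{lem}\label{lem:coarse}
Fix $c\ge1$. Let $a$ be a cost function with positive rational entries, whose norms $\|a(e)\|$ are covered by $c$ intervals of the form $[s,4s]$. Given $\xi\in(0,1]$, we can compute in time polynomial in the input size and $1/\xi$ an integer $D\le\poly(n,1/\xi)$ and a cost function $\hat a$, whose entries are positive multiples of $1/D$, with the following property. For every plan whose outcomes are $\hat a$-epochs, the same player has a second plan from the same vertex such that each of its outcomes $\pi$ ends in the same vertex as some outcome $\hat\pi$ of the first plan with $\|a(\pi)-\hat a(\hat\pi)\|\le\xi$.
\end{lem}
\begin{proof}
Let $\zeta=\xi/(7c+2)$. The \emph{$a$-mass} of a path is the sum of $\min\{1,\|a(e)\|\}$ over its edges. An $a$-epoch has $a$-mass at most $2$.

\emph{One inflation step.} Let $\mu$ be the least norm of an edge, and for a given $\rho\ge1$ call the edges of norm at most $\rho\mu$ \emph{light}. Let $h$ be the minimum of $1$ and the norms of the other edges. Let $K\ge\rho$ be a bound as in Lemma~\ref{lem:const}, for $B=\rho$ and precision $\zeta$, and put $\mu'=\zeta h/K$. If $\mu\ge\mu'$ we do nothing. Otherwise we divide the light costs by $\theta=\mu/\mu'$, and call the new cost function $a'$. The light edges then have norms in $[\mu',h]$.

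Consider a plan whose outcomes have $a'$-mass at most $3$. Protect the edges that are not light, and follow the plan through the blockwise rule of Lemma~\ref{lem:const}, for the costs $a'/\mu'$ and the fraction $\theta$. Let $\pi$ be an outcome of the resulting plan, and let $r$ be its memory. Then $r$ has at most $3/\mu'$ light edges and at most $3/h+1\le4/h$ blocks. Protected edges contribute equally to $a(\pi)$ and $a'(r)$, so
\[
\|a(\pi)-a'(r)\|\le\mu'\bigl(3\zeta/\mu'+4K/h\bigr)=7\zeta .
\]
The $\ell_1$-norm is additive on non-negative vectors. Hence the $a$-mass of $\pi$ exceeds the $a'$-mass of $r$ by at most $7\zeta$.

\emph{Iteration.} We start with $\rho=4$. After a step with $h<1$, we take the edges of norm at most $4h$ as the light edges and repeat. The new $\rho$ is at most $4K/\zeta$. Each step makes the edges of at least one further interval light, so one of the first $c$ steps has $h=1$. After that step every norm is at least $\mu'\ge1/\poly(n,1/\xi)$. Finally let $D=\lceil d/(\zeta\mu')\rceil$, and obtain $\hat a$ by rounding all entries up to multiples of $1/D$. An $\hat a$-epoch has at most $2/\mu'$ edges, so the rounding changes its cost by at most $2\zeta$.

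Now undo the rounding and then the steps in reverse order. All masses stay at most $2+7c\zeta\le3$, and the total error is at most $(7c+2)\zeta=\xi$.
\end{proof}

\head{Algorithm.}
The input is a ratio game with costs in $[1,B]^{d}$, a start vertex that is not a sink, and $\kappa\in(0,1]$. We assume that only a constant number of distinct cost vectors lie outside $[1,4]^d$. Let $\eta=\kappa/10$, let $H$ be given by Lemma~\ref{lem:var}, and put
\[
Y=3(HB+1),\qquad J=\lceil d\log_2(Y/\eta)\rceil+1,\qquad \xi=\eta/(2J).
\]
We define a \emph{coarse game}. It maintains an estimate $S\in\R^d$ of the accumulated cost, initially $\eta\one$. Given $S$, let $a_i(e)=u_i(e)/S_i$. The edges with costs in $[1,4]^d$ have norms in a single interval $[s,4s]$, so Lemma~\ref{lem:coarse} provides $\hat a$. The players play one $\hat a$-epoch $\hat\pi$. Then each $S_i$ is replaced by $S_i(1+\hat a_i(\hat\pi))$, rounded up to a number of the form $\eta(1+\xi)^j$.

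If the epoch ended in a sink, the game stops. Player~1 wins if this is a win sink, or a test sink and $S=(S^P,S^N)$ satisfies $S^P\ge e^{6\eta}S^N$. Otherwise, if some $S_i$ exceeds $Y$, the game stops and player~1 wins. In the remaining case a new epoch begins. The algorithm accepts iff player~1 wins the coarse game.

\head{Complexity.}
Every epoch except the last at least doubles $\prod_iS_i$, so there are at most $J$ epochs. A position consists of a vertex, the estimate $S$, and the cost of the unfinished epoch, which takes at most $D^d$ values. So the coarse game is acyclic and has polynomially many positions, and we solve it by backward induction.

\begin{thm}\label{thm:ratio}
Fix $k$ and $c$. Consider ratio games with rational costs given in binary, in which at most $c$ distinct cost vectors lie outside $[1,4]^{2k}$. There is an algorithm, polynomial in the input size and $1/\kappa$, that accepts if player~1 $\kappa$-wins from the start vertex and rejects if she does not $0$-win.
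\end{thm}
\begin{proof}
The case of a start vertex that is a sink is trivial. Otherwise we apply Lemma~\ref{lem:coarse}, epoch by epoch, to a winning strategy of the winner of the coarse game. This gives a plan for that player in the ratio game. A real stretch $\pi'$ adds $S_ia_i(\pi')$ to coordinate $i$ of the cost, and $1+a_i(\pi')\approx_\xi1+\hat a_i(\hat\pi)$. Including the rounding, after $j$ epochs the real path $\pi$ satisfies $S\approx_{2j\xi}\eta\one+u(\pi)$. Hence $S\approx_{2\eta}u(\pi)$ whenever $\pi$ is non-empty.

If the winner is player~2, then every outcome ends in a lose sink, or in a test sink with $P_i(\pi)<e^{10\eta}N_i(\pi)$ for some $i$. So player~1 does not $\kappa$-win.

If the winner is player~1, then every outcome ends in a win sink, or ends in a test sink with $P\ge e^{2\eta}N$, or ends in a non-sink vertex and is longer than $H$. Let her follow this plan through the rule of Lemma~\ref{lem:var} with $\theta=0$. The memory is always shorter than $H$, so she has a move until a sink is reached, and this is never a lose sink. At a test sink we have $P(r(\pi))\ge e^{2\eta}N(r(\pi))$ and $u(r(\pi))\approx_\eta\vartheta(\pi)u(\pi)$. These imply $P(\pi)\ge N(\pi)$, so she $0$-wins.
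\end{proof}

\section{Recursive Games under Modular Strategies with Multidimensional Objectives}
We now prove the main theorem.

\head{Key obstacles and overview of the solution.}
There are three obstacles.
(a)~A winning strategy need not have a finite signature, since an exit that is used only finitely often may carry unbounded losses. Section~\ref{sec:cert} separates such exits and reduces the problem to finite games with unknown weights.
(b)~Errors can accumulate along an unbounded chain of calls, so each finite game needs its own margin. Section~\ref{sec:margin} creates this margin by a subadditive perturbation of the signature.
(c)~The unknown weights are unbounded. Section~\ref{sec:small} uses Lemma~\ref{lem:var} to reduce them to a polynomial list of candidates, which Theorem~\ref{thm:ratio} can check.

\head{Weighted recursive game graphs (WRGs).}
A WRG $\wrg$ consists of \emph{modules} $A_1,\dots,A_\NM$. A module is a finite graph whose vertices are \emph{nodes}, \emph{calls} and \emph{exits}.
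\begin{itemize}
\item Each node belongs to one of the players and has at least one outgoing edge. These edges are the \emph{transitions}, and each has a weight $w(e)\in\Z^k$. As in~\cite{CV}, a module has a single \emph{entry}, which is a node.
\item Each call names a module. For every exit $x$ of that module it has one \emph{summary edge}, labeled $x$, which leads to a node.
\item Exits have no outgoing edges. The initial module $A_1$ has no exits.
\end{itemize}
From now on $n\ge2$ is the total number of vertices and edges, $\NE$ is the total number of exits, and $W\ge1$ bounds the absolute weights.

\head{Plays, modular strategies and values.}
A play starts at the entry of $A_1$. On reaching a call, it starts a new \emph{invocation} at the entry of the named module. When this invocation reaches an exit $x$, the caller resumes along its summary edge labeled $x$. Only transitions count as steps, so a play is an infinite sequence of transitions.

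The \emph{local history} of an invocation is the path that it has traversed in its own module. A \emph{modular strategy} $\tau$ chooses the transition at a player-1 node as a function of the local history. It has \emph{finite memory} if this function is computed by a finite automaton. Player~2 is unrestricted. We define
\[
\val(\tau)=\inf_{e_1e_2\cdots}\ \min_{i\le k}\ \liminf_{t\to\infty}\frac1t\sum_{s=1}^tw_i(e_s),
\qquad \val(\wrg)=\sup_\tau\val(\tau),
\]
where the infimum is over the plays consistent with $\tau$, called \emph{$\tau$-plays}. The strategy $\tau$ is \emph{winning} if $\val(\tau)\ge0$. Until the statement of Theorem~\ref{thm:main}, we rescale the weights to rational vectors in $[-1,1]^k$.

\subsection{Certificates}\label{sec:cert}

\head{Parametric games.}
A \emph{parametric game} over a set $X$ of variables is a game graph with the following labels. Each edge carries a constant $c(e)\in[-1,1]^k$, and an edge with constant $0$ may also carry a variable. Each sink is labeled \emph{win}, \emph{lose}, or by a variable. Plays never start in a sink labeled by a variable.

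A \emph{signature} $z$ assigns a vector $z_x\in\R^k$ to each $x\in X$. Given $z$ and a \emph{slack} $\alpha\in[0,1]$, the weight of an edge is $c(e)+\alpha\one$, plus $z_y$ if it carries the variable $y$. Player~1 wins a play if it is infinite, or ends in a win sink, or ends in a sink labeled $x$ and has total weight at least $z_x$.

\head{Shapes and local games.}
A \emph{shape} classifies each exit as \emph{bounded}, \emph{transient} or \emph{forbidden}. It also gives each module $A_j$ a \emph{level} $\lv(j)\in\{1,\dots,\NM,\infty\}$, with $\lv(1)$ finite. Our variables are the exits and further symbols $\ell_1,\dots,\ell_\NM,\ell_*$, which will bound the weight of unfinished computations from below. Their number is $m=\NE+\NM+1$.

Let $A_j$ have finite level, and let $U$ be a set of its vertices. The parametric game $\Main_j(U)$ is obtained from $A_j$ as follows.
\begin{enumerate}
\item The vertices of $U$ become win sinks.
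\item An exit $x\notin U$ is labeled $x$ if it is bounded, and lose otherwise.
\item A call outside $U$ becomes a lose sink if it names a module of level greater than $\lv(j)$, or if the summary edge of some transient exit leads from it to a vertex outside $U$.
\item Every other call belongs to player~2. It keeps only the summary edges of bounded exits, which carry these exits as variables. It also gets an edge to a win sink. If it names $A_{j'}$, it gets one more edge, which carries $\ell_{j'}$ and leads to a sink labeled $\ell_j$.
\item Player~2 may \emph{stop} before every move. That is, each non-sink vertex $v$ is preceded by a new player-2 vertex, with one edge to $v$ and one edge to a sink labeled $\ell_j$.
\end{enumerate}
Transitions keep their weights as constants, and all other edges have constant $0$.

The game $\Tail_j(U)$ is defined in the same way, with three changes. All exits outside $U$, and all calls outside $U$ to modules of level at least $\lv(j)$, are lose sinks. The edges carrying $\ell_{j'}$ are omitted. Stopping leads to a sink labeled $\ell_*$. In both games, a winning strategy of player~1 remains winning when $U$ is enlarged.

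\head{Certificates.}
A \emph{certificate with slack $\alpha$} consists of a shape, a signature $z$, and vertex sets $U_j^0\subseteq\dots\subseteq U_j^n$ for each module $A_j$ of finite level. We require that $U_j^0$ is the set of transient exits of $A_j$, and that for $z$ and $\alpha$:
\begin{itemize}
\item player~1 wins $\Tail_j(U_j^s)$ from every vertex of $U_j^{s+1}$, for all $s<n$; and
\item player~1 wins $\Main_j(U_j^n)$ from the entry of $A_j$.
\end{itemize}
The next two lemmas show that certificates are sound and complete, up to the slack.

\begin{lem}\label{lem:sound}
From a certificate with rational signature and rational slack $\alpha$ we can compute a finite-memory modular strategy $\tau$ with $\val(\tau)\ge-4\alpha$.
\end{lem}
\begin{proof}
An invocation of $A_j$ starts in its \emph{main phase}, where it follows a winning strategy of $\Main_j(U_j^n)$ until it meets $U_j^n$. When a phase ends at a vertex $v\in U_j^{s+1}\setminus U_j^s$, a \emph{tail phase} begins. It follows a winning strategy of $\Tail_j(U_j^s)$ from $v$ until it meets $U_j^s$. A return from a callee through a transient exit ends the current phase of the caller, by rule~3. By induction on time, no forbidden exit is reached and no call increases the level. So $\tau$ is defined on all local histories that occur.

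Bounded exits and calls at the level of $A_j$ are losing in the tail games, so they never enter $U_j^n$ and are never reached in a tail phase. This gives the following property.
\begin{quote}
$(*)$ If an invocation reaches a bounded exit or a call at its own level, then it is still in its main phase, and all its completed calls have returned through bounded exits.
\end{quote}

The \emph{extended weight} of a part of a play is its weight, plus $\alpha\one$ for each edge of the local games used in it, including those of nested invocations. By $(*)$ and induction on length, an invocation that returns through a bounded exit $x$ has extended weight at least $z_x$.

Next consider a moment at which an invocation of $A_j$, and all active invocations nested in it, are in their main phases. Let player~2 stop in the innermost one, and take the edge carrying $\ell_{j'}$ in each of the others. Adding the resulting inequalities shows that the extended weight since the start of the invocation is at least $z_{\ell_j}$. If $t$ transitions have been taken, there have been at most $t$ calls, so at most $4t+1$ local edges are involved. The true weight is therefore at least
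\begin{equation}\label{eq:dip}
z_{\ell_j}-(4t+1)\alpha\one .
\end{equation}

Fix a $\tau$-play, and call an invocation \emph{permanent} if it never returns. There are two cases.
\begin{enumerate}
\item There are infinitely many permanent invocations. From some permanent invocation $I$ on, they all have the same level, and so they satisfy the hypothesis of $(*)$. By $(*)$ and induction on the nesting depth, all other invocations inside $I$ return through bounded exits. So $I$ and all invocations inside it stay in their main phases, and (\ref{eq:dip}) holds at all times after the start of $I$.
\item There is a last permanent invocation. It eventually stays in one phase. From then on all its calls return through bounded exits, so all nested invocations stay in their main phases. Since player~2 may stop at any time, the weight of its local play in this phase is bounded from below. Adding (\ref{eq:dip}) for the pending callee, if there is one, shows that the first $t$ transitions of the play have weight at least $-4\alpha t-O(1)$ in every dimension.
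\end{enumerate}
Thus $\val(\tau)\ge-4\alpha$.

Finite memory follows by the usual argument for energy games~\cite{CDHR}. Under a winning strategy of a local game, the weights at non-sink vertices are bounded from below and have a common denominator. Cut each branch of the strategy tree when it first revisits a vertex with a weight at least as large as at an earlier visit. By the lemmas of Dickson and K\"onig the remaining tree is finite. Continuing from the earlier visit at each cut gives a finite-memory winning strategy, and such a tree can be found by enumeration.
\end{proof}

\begin{lem}\label{lem:complete}
If there is a winning modular strategy, then for every $\alpha\in(0,1]$ there is a certificate with slack $\alpha$.
\end{lem}
\begin{proof}
Let $\tau$ be winning and let $w'=w+\alpha\one$. On every $\tau$-play the partial sums of $w'$ tend to $+\infty$ in every dimension.

\emph{The shape.} An exit is forbidden if no $\tau$-play uses it, bounded if some $\tau$-play uses it infinitely often, and transient otherwise. Modules that are never invoked have level $\infty$. On the others consider the graph with an edge $j\to j'$ if $A_j$ calls $A_{j'}$ in some $\tau$-play. Give its strongly connected components distinct levels, so that no edge increases the level.

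In this proof a \emph{history} is a local history that occurs in some $\tau$-play. A \emph{realization} of a history replaces each summary edge by a complete $\tau$-consistent invocation that ends in the corresponding exit. Since $\tau$ is modular, these invocations can be chosen independently, and any realization can occur wherever the module is invoked. A history is \emph{live} if it is a prefix, not necessarily proper, of a history that ends in a bounded exit or in a call at its own level. Otherwise it is \emph{dead}.

\smallskip\noindent\emph{Claim 1. Live histories use only summary edges of bounded exits. There is $D\ge0$ such that all their realizations have $w'$-weight at least $-D\one$.}

For a bounded exit $x$, some $\tau$-play contains infinitely many disjoint invocations that end in $x$. For an edge $j\to j'$ inside a component, some $\tau$-play contains infinitely many disjoint segments from the entry of $A_j$ to a call of $A_{j'}$ that never returns; it is obtained by going around a cycle of the component forever. In both cases, each of these segments can be replaced by any other segment of the same kind. Every realization of a live history is a prefix of a segment of one of these finitely many kinds.

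Inserting the same segment in all places shows that the exits used in it are bounded. If the prefixes of the segments of one kind had weights unbounded from below in some dimension, we could choose the replacements successively so that the partial sum in that dimension is negative infinitely often. This proves the claim.

\smallskip\emph{The signature.} For a bounded exit $x$, let $z_x$ be the coordinatewise infimum of the $w'$-weights of the $\tau$-consistent invocations ending in $x$. It is finite by Claim~1. The variables of other exits do not occur in the local games. For a path $h$ that uses only summary edges of bounded exits, let $w_z(h)$ be the sum of $w'$ over its transitions and of $z$ over its summary edges. In each dimension this is the infimum of the weights of its realizations. So a live history satisfies $w_z(h)\ge-D\one$, and $w_z(h)\ge z_x$ if it ends in the exit $x$.

A \emph{chain from $j$} is a possibly empty sequence of live histories, the first in $A_j$, in which each history except the last ends in a call to the module of the next. Let $z_{\ell_j}$ be the coordinatewise infimum of the total $w_z$-weights of such chains. If the histories number $s<t$ of a chain lie in the same module, then any realization of those numbered $s,\dots,t-1$ can be repeated forever, so their total weight is non-negative. Removing such parts leaves at most $\NM$ histories. Hence $z_{\ell_j}\ge-\NM D\one$ is finite. Every live history $h$ of $A_j$ satisfies $w_z(h)\ge z_{\ell_j}$, and it satisfies $w_z(h)+z_{\ell_{j'}}\ge z_{\ell_j}$ if it ends in a call of $A_{j'}$.

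Let $U_j^{s+1}$ be the set of vertices from which player~1 wins $\Tail_j(U_j^s)$ for some value of $z_{\ell_*}$. These sets increase and are stable from $s=n$ on. We choose $z_{\ell_*}$ small enough to serve for all of these finitely many games and vertices.

\smallskip\noindent\emph{Claim 2. Every dead history of $A_j$ ends in $U=U_j^n$.}

Suppose that a dead history $h$ ends outside $U$. Let player~1 play $\Tail_j(U)$ by continuing $\tau$ after $h$. The resulting paths extend $h$ to dead histories. So they reach no bounded or forbidden exit, and no call at a level at least $\lv(j)$. Nevertheless she loses for every value of $z_{\ell_*}$. Hence $h$ has a dead extension ending outside $U$ that contains a new summary edge of a transient exit, or it has dead extensions ending outside $U$ whose added parts have arbitrarily negative $w_z$-weight in some dimension. We repeat this argument, choosing realizations as we go. This produces a $\tau$-play that uses a transient exit infinitely often, or has a negative partial sum of $w'$ infinitely often. Both are impossible, which proves the claim.

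\smallskip
Finally, $\tau$ wins $\Main_j(U)$. By Claim~2 the history is live until $U$ is reached. In particular, an exit reached outside $U$ is bounded. Extending a history by the summary edge of a transient exit makes it dead by Claim~1, so this edge leads into $U$. No call increases the level. So no lose sink is reached. The weight of a path in the local game is at least its $w_z$-weight, so the inequalities above show that all conditions at sinks labeled by variables are met.
\end{proof}

\subsection{Reduction to ratio games}\label{sec:margin}
Suppose that a module only calls another module and then returns. The two signatures can be huge and almost equal, so we cannot expect a margin proportional to their size. We therefore set aside the first occurrence of each variable, and account for it exactly at the end of the play. The remaining occurrences will have a proportional margin.

\head{The construction.}
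Write $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$. For $s\in\R^k$ let $t(s)=\sum_is_i^+$. Given a parametric game $G$, we define a ratio game $\Rat(G,\alpha,z)$. Its vertices are the pairs $(v,F)$, where $F\subseteq X$ records the variables met on edges so far, and one test sink. We identify $v$ with $(v,\emptyset)$. Win and lose sinks keep their labels.
\begin{itemize}
\item A copy of an edge $e$ has $P_i=2+c_i(e)+\alpha$ and $N_i=2$. If $e$ carries a variable $y$ that is already in $F$, we add $z_{y,i}^++t(z_y)$ to $P_i$ and $z_{y,i}^-+t(z_y)$ to $N_i$.
\item If $v$ is a sink labeled $x$, then $(v,F)$ has a \emph{final edge} to the test sink. Its costs are $P_i=1+o_i^+$ and $N_i=1+o_i^-$, where $o=o(F,x)=\sum_{y\in F}z_y-z_x$.
\end{itemize}
For a play of $G$ that ends in a sink labeled $x$, the total of $P-N$ equals its weight minus $z_x$. So player~1 wins $G$ iff she $0$-wins $\Rat(G,\alpha,z)$. At most $m+m2^m$ distinct cost vectors lie outside $[1,4]^{2k}$.

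\begin{lem}\label{lem:margin}
Let $\alpha\in(0,1/4]$ and $\kappa=\alpha/(40m(k+1))$. For every signature $z$ there is a signature $\tilde z$ such that, whenever player~1 wins a parametric game $G$ from a vertex for $z$ and $\alpha$, she $\kappa$-wins $\Rat(G,3\alpha,\tilde z)$ from that vertex.
\end{lem}
\begin{proof}
Let $\delta=\alpha/(2m(k+1))$. For $s\in\R^k$ define
\[
\nu_i(s)=|s_i|+t(s),\qquad \Psi_i(s)=s_i+\delta\sum_{y\in X}\min\{\nu_i(s),\nu_i(z_y)\},
\]
and put $\tilde z_y=\Psi(z_y)$. The functions $\nu_i$ are subadditive. The map $\Psi$ is monotone: increasing $s_i$ by $h$ decreases $\nu_i(s)$ by at most $h$, increasing another coordinate does not decrease it, and $\delta m\le1$.

We have $|\Psi_i(s)|\le|s_i|+\delta m\nu_i(s)$ and $\Psi_i(s)^+\le(1+\delta m)s_i^++\delta m\,t(s)$. Since $\delta m(k+1)\le1/8$, it follows that $\nu_i(\tilde z_y)\le2\nu_i(z_y)$.

Player~1 keeps her strategy. Let $\pi$ be a resulting play that ends in a sink labeled $x$, and let $n_y$ count its edges carrying $y$. Its weight $s\ge z_x$ is the sum of the vectors $c(e)+\alpha\one$ and of $n_y$ copies of each $z_y$. Fix $y$ and let $g(\cdot)=\min\{\nu_i(\cdot),\nu_i(z_y)\}$. The sum of $g$ over these summands exceeds $g(s)$ by at least $(n_y-1)^+\nu_i(z_y)$. For $n_y=0$ this is subadditivity. For $n_y\ge1$ the sum is at least $n_y\nu_i(z_y)$, while $g(s)\le\nu_i(z_y)$.

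Moreover $\nu_i(c(e)+\alpha\one)\le2(k+1)$, so $\Psi_i(c(e)+\alpha\one)\le c_i(e)+2\alpha$. Therefore
\[
\tilde z_{x,i}\le\Psi_i(s)\le c_i(\pi)+2\alpha|\pi|+\sum_yn_y\tilde z_{y,i}-\delta\sum_y(n_y-1)^+\nu_i(z_y).
\]
Let $\mu_i=|\pi|+\sum_y(n_y-1)^+\nu_i(\tilde z_y)$. The last inequality shows that the totals in $\Rat(G,3\alpha,\tilde z)$ satisfy $P_i-N_i\ge\delta\mu_i/2$. One of $o_i^+$ and $o_i^-$ is zero and $|\pi|\ge1$, so $N_i=\min\{P_i,N_i\}\le5\mu_i$. Hence $P_i\ge(1+\delta/10)N_i\ge e^{\kappa}N_i$.
\end{proof}

\subsection{A polynomial list of signatures}\label{sec:small}
The following lemma is the central step of the proof.

\begin{lem}\label{lem:small}
Fix $k$ and $m$. Given $n'$ and $\kappa\in(0,1]$, we can compute in time $\poly(n',1/\kappa)$ a list $Z$ of rational signatures with the following property. For every parametric game $G$ with at most $n'$ vertices, every $\alpha\in[0,1]$ and every signature $z$, there is $z'\in Z$ such that player~1 $(\kappa/2)$-wins $\Rat(G,\alpha,z')$ from all vertices from which she $\kappa$-wins $\Rat(G,\alpha,z)$.
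\end{lem}
\begin{proof}
Let $p=km$ and $\eta=\kappa/(10p)$. We regard signatures as points of $\R^p$.

\emph{Step 1: making the costs linear.}
The coordinates $z_{y,i}$ and $o_i(F,x)$ are linear forms in $z$ with coefficients in $\{-1,0,1\}$. For each form fix an inequality, $\ge0$ or $\le0$, that holds at the given $z$. These inequalities define a pointed polyhedral cone. By Cramer's rule its extreme rays are generated by integer vectors with entries of absolute value at most $p!$. By Carath\'eodory's theorem,
\[
z=\gamma_1b_1+\dots+\gamma_pb_p,\qquad 0\le\gamma_1\le\dots\le\gamma_p,
\]
where each $b_j$ is such a generator or is zero. Positive and negative parts of the forms are linear on the cone. So for \emph{all} non-negative values of the $\gamma_j$, the costs of the ratio game are
\[
u=u^0+\gamma_1u^1+\dots+\gamma_pu^p .
\]
Here $u^0(e)\in[1,4]^{2k}$, and the other $u^j(e)$ are non-negative integer vectors with entries at most a constant $C=C(k,m)\ge1$. The term $t(z_y)$ in the construction ensures the following.
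\begin{quote}
$(**)$ If $j\ge1$ and $e$ is not a final edge, then the $P$-coordinates of $u^j(e)$ are all zero or all positive.
\end{quote}

\emph{Step 2: shrinking the gaps.}
Let $\Lambda_0=1$. For $j=1,\dots,p$ we arrange that $\gamma_j\le\Lambda_j$, and lose $3\eta$ of the margin each time. Suppose that $\gamma_1,\dots,\gamma_{j-1}\le\Lambda_{j-1}$, and let $\kappa'=\kappa-3(j-1)\eta$ be the current margin. Write $u=u^\sm+u^\la$, where $u^\la=\sum_{h\ge j}\gamma_hu^h$. The costs $u^\sm$ lie in $[1,B]^{2k}$ for $B=4+pC\Lambda_{j-1}$. Let $H$ be given by Lemma~\ref{lem:var} for $n'2^m+1$ vertices, $B$ and $\eta$, and put
\[
\Lambda_j=6HB/\eta .
\]
If $\gamma_j\le\Lambda_j$ there is nothing to do. Otherwise we multiply $\gamma_j,\dots,\gamma_p$ by $\theta=\Lambda_j/\gamma_j$. The new costs are $(P',N')=u^\sm+\theta u^\la$, and every non-zero entry of $\theta u^\la$ is at least $\Lambda_j$.

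Suppose that from some vertex player~1 $\kappa'$-wins with the old costs, but does not $(\kappa'-3\eta)$-win with the new ones. Take a plan of player~2 that witnesses the latter. Protect the non-final edges with $P^\la\ne0$. Let player~2 follow his plan through the blockwise rule of Lemma~\ref{lem:var}, for $u^\sm$ and $\theta$. Let player~1 follow her $\kappa'$-winning strategy. Since $\theta>0$, we obtain a finite play $\pi$ whose memory $r$ is an outcome of the plan. Both end in the same sink. By the choice of the two strategies this is a test sink, $P(\pi)\ge e^{\kappa'}N(\pi)$, and $r$ fails the new test. We get a contradiction by proving that for every $i$,
\begin{equation}\label{eq:goal}
N'_i(r)\le e^{3\eta-\kappa'}P'_i(r).
\end{equation}

Let $q$ be the number of protected edges in $\pi$. These edges and the final edge are kept. So $P^\la(r)=P^\la(\pi)$, while $N^\la(r)\le N^\la(\pi)$. There are two cases.
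\begin{enumerate}
\item $P_i^\la(\pi)=0$. By $(**)$ we have $q=0$, so there is a single block. Let $\vartheta\ge\theta$ be its rate. Since $P_i(\pi)=P_i^\sm(\pi)$,
\[
N'_i(r)\le e^\eta\vartheta N_i(\pi)\le e^{\eta-\kappa'}\vartheta P_i(\pi)\le e^{2\eta-\kappa'}P'_i(r).
\]
\item $P_i^\la(\pi)>0$. Each of the $q+1$ blocks has rate at least $\theta$. It either has rate exactly $\theta$ or has a memory shorter than $H$. Summing over the blocks and the protected edges gives
\[
P'_i(r)\ge e^{-\eta}\theta P_i(\pi),\qquad N'_i(r)\le e^\eta\theta N_i(\pi)+(q+1)HB .
\]
By $(**)$ we have $P'_i(r)\ge\max\{1,q\}\Lambda_j$, and so $(q+1)HB\le\frac\eta3P'_i(r)$. Hence
$N'_i(r)\le(e^{2\eta-\kappa'}+\eta/3)P'_i(r)$. This implies (\ref{eq:goal}), because $e^{2\eta-\kappa'}>1/3$.
\end{enumerate}

\emph{Step 3: rounding.}
Now all $\gamma_j$ are at most $\Lambda_p$. Replace each $\gamma_j<\eta/(pC)$ by $0$, and round each other $\gamma_j$ down to an integer power of $1+\eta$. All costs are at least $1$, so they decrease by a factor of at most $e^{2\eta}$. The remaining margin is at least $\kappa-(3p+2)\eta\ge\kappa/2$.

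Let $Z$ consist of all sums $\sum_j\gamma_jb_j$ in which the $b_j$ are integer vectors with entries of absolute value at most $p!$, and each $\gamma_j$ is $0$ or a power of $1+\eta$ in $[\eta/(2pC),\Lambda_p]$. By Lemma~\ref{lem:var}, $\log\Lambda_j$ is polynomial in $n'$, $1/\kappa$ and $\log\Lambda_{j-1}$. Since $p$ is fixed, $\log\Lambda_p$ is polynomial in $n'$ and $1/\kappa$. So $Z$ has polynomially many members, each with polynomially many bits.
\end{proof}

\subsection{Algorithm for multidimensional mean-payoff objectives}

\head{Algorithm.}
We first describe a test with a parameter $\alpha\in(0,1/4]$. Take $\kappa$ from Lemma~\ref{lem:margin}. Take $Z$ from Lemma~\ref{lem:small}, where $n'=O(n^2)$ bounds the total number of vertices in the local games of any certificate. For every shape and every $z\in Z$, we do the following for each module $A_j$ of finite level.
\begin{enumerate}
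\item Let $U_j^0$ be the set of transient exits of $A_j$.
\item For $s=0,\dots,n-1$, obtain $U_j^{s+1}$ by adding to $U_j^s$ the vertices from which the algorithm of Theorem~\ref{thm:ratio}, with margin $\kappa/2$, accepts $\Rat(\Tail_j(U_j^s),3\alpha,z)$.
\item Run the same algorithm on $\Rat(\Main_j(U_j^n),3\alpha,z)$ from the entry.
\end{enumerate}
The test accepts if, for some shape and some $z$, step~3 accepts for all modules of finite level.

\begin{lem}\label{lem:test}
If there is a winning modular strategy, then the test accepts. If the test accepts, then we can compute a finite-memory modular strategy $\tau$ with $\val(\tau)\ge-12\alpha$.
\end{lem}
\begin{proof}
If the test accepts, then by Theorem~\ref{thm:ratio} it has constructed a rational certificate with slack $3\alpha$, and Lemma~\ref{lem:sound} applies.

Suppose that there is a winning modular strategy. Take a certificate with slack $\alpha$ from Lemma~\ref{lem:complete}. Apply Lemma~\ref{lem:margin} and then Lemma~\ref{lem:small} to the disjoint union of its local games. This gives one signature $z'\in Z$ for which player~1 $(\kappa/2)$-wins all the corresponding ratio games, with slack $3\alpha$, from the required vertices. Consider the iteration of the test for this shape and $z'$. Enlarging $U$ preserves $(\kappa/2)$-winning. So, by induction on $s$, the computed sets contain the sets of the certificate, and step~3 accepts.
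\end{proof}

\head{Complexity.}
For fixed $k$, $\NM$ and $\NE$, there are constantly many shapes and polynomially many signatures in $Z$. Each pair leads to $O(n^2)$ ratio games of polynomial size, and $1/\kappa=O(1/\alpha)$. So the test is polynomial in the input size and $1/\alpha$. All constructions are uniform in the three parameters, and all constants and exponents are computable from them.

\begin{thm}\label{thm:main}
There are a computable function $f$ and an algorithm with the following property. Given $\varepsilon\in(0,1]$ and a WRG $\wrg$ of size $n$ with $k$ dimensions, $\NM$ single-entry modules, $\NE$ exits and absolute weights at most $W$, it computes in time $(n\log(2W)/\varepsilon)^{f(k,\NM,\NE)}$ a rational number $v$ with
\[
v\le\val(\wrg)\le v+\varepsilon W .
\]
Moreover, a finite-memory modular strategy $\tau$ with $\val(\tau)\ge v$ exists and can be computed, not necessarily within this time bound.
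\end{thm}
\begin{proof}
We may assume that $1/\varepsilon$ is an integer. For every multiple $\lambda$ of $\varepsilon/2$ in $[-1,1]$, run the test with $\alpha=\varepsilon/48$ on the weights $(w/W-\lambda\one)/2$. It accepts for $\lambda=-1$, since then every strategy is winning. Let $\lambda$ be the largest accepted number, and put $v=(\lambda-\varepsilon/2)W$. Lemma~\ref{lem:test} gives a finite-memory strategy of value at least $(\lambda-24\alpha)W=v$. Either $\lambda=1$ or the next multiple was rejected, so $\val(\wrg)\le(\lambda+\varepsilon/2)W$.
\end{proof}

The same test applies to any vector of thresholds in place of $\lambda\one$. Running it on a grid of $O(1/\varepsilon)^k$ vectors approximates the whole set of trade-offs that modular strategies can guarantee, again in polynomial time for fixed parameters.

\section{Undecidability and Hardness under Modular Strategies}
We show that each restriction in the time bound of Theorem~\ref{thm:main} is needed: the positive error, the dependence on $1/\varepsilon$, and the dependence of the exponent on the parameters. In the first two reductions all weights have the form $(s,-s)$. We describe such a weight by $s$, and call the sum of these numbers since the start of an invocation its \emph{counter}.

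\subsection{Undecidability in two dimensions}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}, there is a fixed integer polynomial $g$ for which it is undecidable, given a positive integer $a$, whether $g(a,x_1,\dots,x_q)=0$ has a solution in positive integers. Products can be removed with new unknowns and the identity
\[
2xy+x(x+1)+y(y+1)=(x+y)(x+y+1).
\]
So solvability in positive integers is undecidable for systems, in a fixed number of unknowns, of linear equations and equations $y=x(x+1)$. We express the latter as $y=\mathrm{lcm}(x,x+1)$. This classical device has also been used for parametric one-counter automata~\cite{GHOW}.

\head{The reduction.}
Each unknown $x$ has two modules. In $V_x^+$ player~1 adds $1$ a positive number of times and exits. In $V_x^-$ she does the same with $-1$. The initial module calls a single-exit module $T$ forever. In $T$ player~2 selects a test, and player~1 \emph{passes} if the run exits with counter $0$.

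For each $x$ there is a test that calls $V_x^+$, calls $V_x^-$, and exits. If a modular strategy passes it, then these modules always contribute $x$ and $-x$, for one positive integer $x$. So $T$ can add and subtract linear expressions in the unknowns. Each linear equation is tested by adding the difference of its two sides and exiting.

Player~1 proves that the counter is non-negative by subtracting $1$ as often as she likes and then exiting. In the same way she can prove any non-strict inequality between the counter and a linear expression. Conjunctions are choices of player~2, and disjunctions are her own choices. Let $b\in\{x,x+1\}$, and let the counter be positive. She proves that $b$ divides the counter by repeatedly subtracting $b$ and exiting. She proves that $b$ does not divide it by repeatedly subtracting $b$, and then proving that the counter lies in $[1,b-1]$. In each case she can pass iff the statement is true.

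An equation $y=x(x+1)$ has three tests. Two of them add $y$ and ask her to prove divisibility by $x$ and by $x+1$, respectively. The third is a loop. Each iteration adds $1$, after which she may leave by proving that the counter is at least $y$. If she does not leave, player~2 either starts another iteration, or asks her to prove that one of $x$ and $x+1$ does not divide the counter. She can pass all three tests iff $y$ is the least common multiple of $x$ and $x+1$.

\begin{thm}\label{thm:undec}
There is a constant $\NM_0$ such that the existence of a winning modular strategy is undecidable for WRGs with two dimensions, weights in $\{-1,0,1\}$, at most $\NM_0$ modules, at most one exit per module, and no recursive calls.
\end{thm}
\begin{proof}
Constants are added in unit steps. If the system has a solution, then player~1 has a modular strategy under which every run of $T$ exits with counter $0$. By K\"onig's lemma these runs have bounded length, so all mean payoffs are $0$.

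Conversely, consider a winning modular strategy. It exits every $V_x^\pm$, since otherwise one mean payoff is $-1$. No run of $T$ exits with a non-zero counter, since player~2 could repeat that run forever. An infinite run of $T$ eventually repeats a single loop of non-zero weight, which is also losing. So all tests are passed, and the system has a solution.
\end{proof}

\subsection{Hardness for binary precision}
A \emph{countdown game} is a finite graph whose edges are labeled with positive integers, together with an initial vertex and an initial number $c$, all in binary. In each round player~1 selects a label that occurs on an outgoing edge and does not exceed the current number. Player~2 selects an outgoing edge with that label, and the label is subtracted. Player~1 wins iff the number reaches $0$. Deciding the winner is EXPTIME-complete~\cite{JSL}.

\begin{thm}\label{thm:exp}
Consider the problem of distinguishing $\val(\wrg)\ge0$ from $\val(\wrg)\le-\gamma$, where the weights and $\gamma>0$ are given in binary. It is in EXPTIME for all fixed $k,\NM,\NE$, and it is EXPTIME-hard for $k=2$, $\NM=2$ and $\NE=1$.
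\end{thm}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, the initial module calls a second module forever. The second module adds $c$ and then simulates the countdown game, with two transitions per round and no restriction on the size of the selected label. Player~1 may exit before any round.

If she wins the countdown game, she exits with counter $0$ within $c$ rounds, and the value is $0$. Otherwise, against each modular strategy player~2 has a run that never exits or exits with a non-zero counter. In the first case one mean payoff is at most $-1/2$. In the second case let $q$ be the number of rounds. The counter has absolute value at least $\max\{1,q-c\}$, and repeating the run gives a play of period $2q+3$. So one mean payoff is at most $-1/(2c+5)$, and we take $\gamma=1/(2c+5)$.
\end{proof}

\subsection{Hardness for fixed parameter tractability}
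Deciding whether a graph with $h$ vertices has a clique of size $q$ is W[1]-hard in $q$. Under the Exponential Time Hypothesis it cannot be done in time $g(q)h^{o(q)}$ for any computable function $g$~\cite{CHKX}.

\head{The reduction.}
Let the graph have vertices $1,\dots,h$, no loops and at least one edge, and let $2\le q\le h$. We use one dimension and modules $V_1,\dots,V_q$ with two exits each. In $V_i$ player~1 chooses a vertex $x_i$. Then player~2 chooses a sign $\sigma\in\{+1,-1\}$, and the module returns through exit $\sigma$ with weight $\sigma x_i$.

The initial module repeats the following round. Player~2 chooses indices $i<j$. Player~1 chooses an ordered pair $(a_i,a_j)$ of adjacent vertices. Player~2 chooses $l\in\{i,j\}$ and a sign $\sigma$, and $V_l$ is called. If it returns through exit $\sigma$, the weight $-\sigma a_l$ is added. Otherwise the weight $h$ is added. Finally, we subdivide all transitions so that the weights lie in $\{-1,0,1\}$.

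\begin{thm}\label{thm:w1}
For one-dimensional WRGs with weights in $\{-1,0,1\}$, deciding the existence of a winning modular strategy is W[1]-hard in the parameter $\NM+\NE$. So is approximating the value within $\varepsilon$, where $1/\varepsilon$ is given in unary. Under the Exponential Time Hypothesis, neither problem can be solved in time $g(\NM,\NE)\,L^{o(\NM+\NE)}$ for any computable $g$, where $L$ is the input length.
\end{thm}
\begin{proof}
The WRG has size polynomial in $h$, with $\NM=q+1$ and $\NE=2q$. Each round has length $O(h)$, and its weight is either $\sigma(x_l-a_l)$ or $h-\sigma x_l\ge0$. A modular strategy fixes $x_1,\dots,x_q$ for the whole play.

If these vertices form a clique, player~1 always chooses $(a_i,a_j)=(x_i,x_j)$, and every round has non-negative weight. If the graph has no clique of size $q$, then some $x_i$ and $x_j$ with $i<j$ are not adjacent. Player~2 always chooses these indices. Then $a_l\ne x_l$ for some $l\in\{i,j\}$, and he makes the weight of the round at most $-1$. So either there is a winning modular strategy, or the value is at most $-\Omega(1/h)$.
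\end{proof}

\head{Concluding remarks.}
Modular synthesis for several mean-payoff objectives is undecidable from two dimensions on, but it becomes effective as soon as any positive tolerance is allowed. For fixed numbers of dimensions, modules and exits, the value has a fully polynomial additive approximation scheme. The exponent given by our proof grows much faster than the linear lower bound of Theorem~\ref{thm:w1}. Its optimal growth, and the exact complexity of approximation when the parameters are part of the input, remain open.

\end{document}
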